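# Single-source 2-splittable flow on disjoint paths: minimum cost in acyclic networks with equal capacities and demands

Claude

*Autonomous unpublished manuscript*

## Abstract

A *single-source 2-splittable flow* sends every commodity from a common source to its sink on at most two paths. The known algorithms let the two paths overlap, so that the failure of one edge may cut both. We study the version in which each demand is divided equally among *edge-disjoint* paths, in directed networks whose edges all have the same capacity.

For acyclic networks, equal demands and two paths per commodity, we minimize congestion under a budget exactly, in polynomial time. The problem becomes NP-hard with three paths per commodity, or with two capacity values. For equal demands and $b$ paths we show that the fractional congestion, rounded up to a whole number of paths, is within a factor $b^2$ of the optimum in every directed graph. In acyclic graphs a randomized algorithm attains this bound. For arbitrary demands under the no-bottleneck assumption, two paths and acyclic graphs, we obtain a randomized $(O(\log\log|E|),2)$-approximation for congestion and cost.

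*Keywords:* Graph algorithms; Approximation algorithms; Splittable flow; Disjoint paths; Integer multicommodity flow

## 1. Introduction

An instance of the *single-source disjoint splittable flow* problem (DSF) consists of a directed graph $G=(V,E)$ with edge capacities and nonnegative edge costs $c$, a budget $B$, a source $s$, and $k$ commodities. Commodity $i$ has a sink $t_i\ne s$, a demand $d_i>0$ and a positive integer $b_i$. A *route* for commodity $i$ is a set of $b_i$ edge-disjoint $s$-$t_i$ paths. A *solution* selects one route per commodity and sends $d_i/b_i$ units on each of its paths. The *load* $f_e$ is the total amount sent through edge $e$, and the cost is $c(f)=\sum_e c_ef_e$. The *congestion* is the least factor $\alpha\ge1$ by which the capacities must be scaled to accommodate the loads. A $(\rho_1,\rho_2)$-approximation has cost at most $\rho_2B$ and congestion at most $\rho_1$ times the best possible within the budget.

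In a *fractional solution*, the route of commodity $i$ is replaced by an $s$-$t_i$ flow $x^i$ of value $b_i$ with $0\le x^i\le1$. The load of $e$ is then $\sum_i(d_i/b_i)x^i_e$. We call an instance *uniform* if $d_i=b_i$ for all $i$ and all edges have the same positive integer capacity $u$. In a uniform instance the load of an edge is the number of routes that contain it. An instance with equal demands, equal $b_i$ and equal capacities takes this form once we rescale and round the capacity down.

The case $b_i=1$ is single-source unsplittable flow. Under the *no-bottleneck* assumption, that no demand exceeds any capacity, Dinitz et al. [6] approximate its congestion within 2, and Skutella [16] gives a $(3,1)$-approximation. Flows on a bounded number of paths were introduced by Baier et al. [2]. Kolliopoulos [9] showed that a second path per commodity suffices for a $(2,1)$-approximation, and Salazar and Skutella [14] improved the congestion. Recently Kumar and Swamy [10] obtained two paths with no increase in cost and additive error $\max_i d_i$.

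These algorithms treat the pieces of a demand as separate commodities. As [9] points out, the paths of one commodity are not required to be disjoint. This matters for the proofs, which rest on the fact that two paths from $s$ can exchange their initial parts wherever they meet. Such an exchange may destroy disjointness.

Disjoint paths have been studied as a means of fault tolerance. Without capacities, Suurballe and Tarjan [18] compute a cheapest pair of disjoint paths from $s$ to every vertex. Fractional solutions are the multiroute flows of Kishimoto [8]. Bruhn et al. [4] study them for a single source and equal capacities. For integral solutions with arbitrary sources, randomized rounding approximates congestion within $O(\log|E|/\log\log|E|)$ [13,17]; see also [1]. We know of no better earlier bound for a single source, even for uniform acyclic instances with $b_i=2$.

Our main result, Theorem 2.5, is that these instances can be solved exactly: every fractional solution can be made integral with no violation of the capacity and no increase in cost. The proof uses a cut condition that characterizes the integral acyclic flows that decompose into disjoint pairs of paths. Section 3 shows that the problem is NP-complete with three paths, or with two capacity values. Section 4 bounds the loss in congestion by $b^2$ for uniform instances with $b_i\le b$ in any directed graph. That bound ignores costs, and it is algorithmic when the graph is acyclic. Section 5 treats unequal demands.

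Our assumptions are stronger than those of [9,10], and we do not address the $(2,1)$ question for unsplittable flow raised in [9]. We leave open whether two disjoint paths admit an exact algorithm in uniform instances with cycles, or a constant-factor approximation with arbitrary capacities.

## 2. The algorithm for two disjoint paths

Graphs may have parallel edges. We assume throughout that $G$ has no loops and that no edge enters $s$. We write $\delta^-(X)$ and $\delta^+(X)$ for the sets of edges entering and leaving $X\subseteq V$, and $x(F)=\sum_{e\in F}x_e$.

In this section $G$ is acyclic and the instance is uniform with $b_i\le2$. If $b_i=1$, we give the commodity a new sink, entered by one edge from $t_i$ and one from $s$, both of cost zero. Hence we may take $b_i=2$ for all $i$. Let $D(X)$ be the number of commodities whose sink lies in $X$.

For an undirected multigraph $\Gamma$, let $\lambda_\Gamma(p,q)$ be the minimum number of edges in a cut separating $p$ from $q$. We need the splitting-off theorem of Lovász.

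**Theorem 2.1** [11]. *Let all degrees in $\Gamma$ be even, and let $v$ be a vertex without loops. The edges at $v$ can be divided into pairs with the following property. If every pair $va,va'$ is replaced by an edge $aa'$ (a loop if $a=a'$) and $v$ is deleted, then $\lambda_\Gamma(p,q)$ is unchanged for all distinct $p,q\ne v$.*

The pairs can be found one at a time by maximum flow computations.

We first determine which integral flows are sums of routes. Capacities play no part in this. For the induction we allow the two paths of a commodity to end at different vertices. A *request* is an unordered pair $\{p,q\}$ of vertices, where $p=q$ is allowed and either vertex may be $s$. It is *served* by an $s$-$p$ path and an $s$-$q$ path that are edge-disjoint. We identify such a pair of paths with its incidence vector.

**Lemma 2.2.** *If $R$ serves $\{v,v\}$ and $R'$ serves $\{p,q\}$, then $R+R'=R_1+R_2$, where $R_1$ serves $\{v,p\}$ and $R_2$ serves $\{v,q\}$.*

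**Proof.** Add a vertex $t$ and edges $(p,t)$ and $(q,t)$. Let $y$ equal $(R+R')/2$ on $E$ and $1/2$ on the new edges. Then $y$ is a flow with values in $\{0,1/2,1\}$ that delivers one unit to $v$ and one to $t$. By flow integrality there is an integral flow $y'$ with the same deliveries and $\lfloor y\rfloor\le y'\le\lceil y\rceil$. The same is true of $y''=2y-y'$.

Both flows take only the values 0 and 1, and the graph is acyclic, so each consists of two edge-disjoint paths. One flow uses $(p,t)$ and the other uses $(q,t)$. Deleting $t$ gives $R_1$ and $R_2$. □

For a multiset $H$ of requests, let $H(X)$ be the number of requests with both ends in $X$. An *$H$-flow* is a nonnegative integral vector $f$ whose net inflow at every $v\neq s$ is the number of request ends at $v$.

**Theorem 2.3.** *An $H$-flow $f$ in an acyclic graph is a sum of pairs of paths serving the requests of $H$ if and only if*

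$$f(\delta^-(X))-f_g\ \ge\ H(X)\qquad\text{for all }X\subseteq V\setminus\{s\},\ g\in\delta^-(X).\tag{1}$$

*The paths can be found in time polynomial in the sizes of $G$ and $H$.*

The proof turns (1) into the cut condition of Seymour's theorem on sums of circuits [15], and then preserves it by splitting off. A related use of splitting-off, for packing arborescences, appears in [3].

**Proof.** A request inside $X$ enters $X$ on two different edges, at most one of which is $g$. Hence (1) is necessary.

For sufficiency, let $\Gamma$ be the undirected multigraph with $f_e$ copies of every $e\in E$ and one edge $pq$ for every request $\{p,q\}$. The degree of $v\ne s$ is $2f(\delta^-(v))$, so all degrees are even. We claim that

$$\lambda_\Gamma(a,a')\ge 2f_g\qquad\text{for every edge }g=(a,a').\tag{2}$$

Take a cut separating $a$ from $a'$, and let $X$ be its side that avoids $s$. If $\ell$ requests cross the cut, then $f(\delta^-(X))-f(\delta^+(X))=2H(X)+\ell$. The size of the cut is therefore

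$$f(\delta^-(X))+f(\delta^+(X))+\ell\ =\ 2f(\delta^-(X))-2H(X).$$

If $g$ enters $X$, the right side is at least $2f_g$ by (1). If $g$ leaves $X$, the left side is at least $2f(\delta^+(X))\ge2f_g$. This proves (2).

We now show, by induction on $|V|$, that (2) suffices. The case $V=\{s\}$ is trivial. Otherwise delete the edges with $f_e=0$ and choose $v\ne s$ with no outgoing edge.

For each edge $e=(w,v)$, subdivide all $f_e$ copies of $e$ in $\Gamma$ by one common new vertex $z_e$. Connectivities between old vertices do not change. Moreover $\lambda(w,z_e)\ge 2f_e$. Indeed, a cut that separates $w$ from $z_e$ either separates $w$ from $v$, and then (2) applies, or contains all $2f_e$ edges at $z_e$.

Set aside the loops at $v$, say $n_0$ of them, and apply Theorem 2.1 to $v$. Regard the edges that are created as new requests. They are of three kinds:

(a) $\{z_e,p\}$, made from a copy of $e$ and a request $\{v,p\}$;

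(b) $\{z_e,z_{e'}\}$, made from copies of $e$ and $e'$;

(c) $\{p,q\}$, made from requests $\{v,p\}$ and $\{v,q\}$.

In (b) we have $e\ne e'$. This is because $z_e$ has degree $2f_e$ and $\lambda(w,z_e)\ge2f_e$ still holds, so there is no loop at $z_e$. The number of request ends at $v$ was equal to the number of edge copies at $v$. Hence if $n_1$ requests are of kind (c), then $n_0+n_1$ are of kind (b).

Identify each $z_e$ with the tail of $e$. This lowers no connectivity between old vertices. We obtain a multiset $H'$ of requests in $G-v$ for which the restriction of $f$ is an $H'$-flow satisfying (2). Decompose it by induction. Then extend by $e$ each of the $f_e$ paths that correspond to a request end at $z_e$. The paths now sum to $f$.

A pair of kind (a) serves its original request $\{v,p\}$. A pair of kind (b) serves $\{v,v\}$, and we assign $n_0$ of these to the loops. We match the other $n_1$ with the pairs of kind (c). Lemma 2.2 turns each match into pairs serving $\{v,p\}$ and $\{v,q\}$, which completes the induction.

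Since $|H'|=|H|$ and $f_e\le2|H|$, the construction takes polynomial time. □

When the requests are the pairs $\{t_i,t_i\}$, we have $H(X)=D(X)$. It remains to find a cheap integral flow that respects the capacity and satisfies (1). Ordinary flow rounding does not preserve (1). Instead we keep the commodities apart, but only on the part of each path that begins with its last full edge.

For $Z\subseteq E$, let $G_Z$ be the acyclic graph obtained from $G$ by moving the tail of every edge of $Z$ to $s$. Let $Q(Z)$ be the set of tuples $y=(y^0,y^1,\dots,y^k)$ of nonnegative vectors such that

(i) for $1\le i\le k$, $y^i$ is an $s$-$t_i$ flow of value 2 in $G_Z$ with $y^i\le1$;

(ii) $y^0$ is a flow from $s$ in $G_Z$ that delivers to each $v\ne s$ exactly $u$ units for every edge of $Z$ that leaves $v$ in $G$;

(iii) the *total* $\bar y=\sum_{i=0}^ky^i$ equals $u$ on every edge of $Z$.

By (i)–(iii), $\bar y$ is a flow in $G$ that delivers two units to each commodity. The cost of $y$ is $c(\bar y)$. Note that $Q(Z)$ places no bound on $\bar y$ outside $Z$.

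The flows $y^i$ are coupled only on edges that leave the source of $G_Z$. This makes $Q(Z)$ a single-commodity flow polytope. To see this, take $k+1$ copies of $G_Z$ that share only $s$, with the demands and capacities of (i) and (ii). For each $e\in Z$, let all copies of $e$ start at one new vertex of supply $u$. The source provides the remaining supply. The feasible flows of this network are exactly the points of $Q(Z)$. So if $Q(Z)$ is nonempty, we can compute a minimum-cost point that is integral.

The next lemma is where we use the equality of the capacities.

**Lemma 2.4.** *If $y\in Q(Z)$ and $\bar y\le u$, then $\bar y(\delta^-(X))-\bar y_g\ge D(X)$ for all $X\subseteq V\setminus\{s\}$ and $g\in\delta^-(X)$.*

**Proof.** All cuts are taken in $G$ unless stated otherwise. By flow conservation,

$$\psi(X):=\bar y(\delta^-(X))-D(X)=\bar y(\delta^+(X))+D(X).$$

We must show that $\psi(X)\ge\bar y_g$.

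*Case 1. No edge of $Z$ has its tail in $X$.* Then the same edges enter $X$ in $G$ and in $G_Z$. If $t_i\in X$, the flow $y^i$ sends at least two units on these edges, and at most one on $g$. Summing over such $i$ gives the claim.

*Case 2. Some edge of $Z$ has its tail in $X$.* Fix a topological order, and choose such an edge $e=(a,a')$ with $a$ as late as possible. Since $\bar y_g\le u$, it is enough to show that $\psi(X)\ge u$.

If $a'\notin X$, then $\psi(X)\ge\bar y(\delta^+(X))\ge\bar y_e=u$. Otherwise let $X'$ consist of the vertices of $X$ that come after $a$. Case 1 applies to $X'$, and $e$ enters $X'$, so $\psi(X')\ge \bar y_e=u$. Every edge that leaves $X'$ ends after $a$, and therefore leaves $X$. Since also $D(X')\le D(X)$, we get $\psi(X)\ge\psi(X')\ge u$. □

We can now describe the algorithm. Let $x^1,\dots,x^k$ be a fractional solution with loads at most $u$ and cost $C$. We maintain a set $Z$ such that

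$$Q(Z)\text{ contains a point }y\text{ with }\bar y\le u\text{ and }c(\bar y)\le C.\tag{3}$$

Initially $Z=\emptyset$, and $(0,x^1,\dots,x^k)$ is such a point.

In each iteration we compute a point $y$ as in (3) by linear programming, and an integral minimum-cost point $z$ of $Q(Z)$. Then $c(\bar z)\le C$. If $\bar z\le u$, Lemma 2.4 and Theorem 2.3 decompose $\bar z$ into routes, and we stop.

Otherwise let $w$ be the last point on the segment from $y$ to $z$ that satisfies $\bar w\le u$. Its cost is at most $C$, and some edge $e$ with $\bar z_e>u$ has $\bar w_e=u$. By (iii), $e\notin Z$. We add $e$ to $Z$.

To check that (3) is maintained, decompose each $w^i$, $i\ge1$, into paths of $G_Z$. From every path that contains $e$, remove the part that precedes $e$. This gives flows $\hat w^i\le w^i$ that satisfy (i) for $Z\cup\{e\}$. Put $\hat w^0=\bar w-\sum_{i\ge1}\hat w^i\ge0$. Moving the tail of $e$ to $s$ raises the net inflow of $\bar w$ at the old tail by $u$, unless that tail is $s$. Hence $\hat w^0$ satisfies (ii). Thus $\hat w\in Q(Z\cup\{e\})$, and its total is $\bar w$.

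The set $Z$ grows at most $|E|$ times. This establishes our main theorem.

**Theorem 2.5.** *Let a uniform* DSF *instance on an acyclic graph have $b_i\le2$ for all $i$. Given a fractional solution with loads at most $u$, one can find in polynomial time a solution such that*

(i) *every commodity $i$ uses $b_i$ edge-disjoint paths,*

(ii) *every edge has load at most $u$, and*

(iii) *the cost is at most that of the fractional solution.*

Apply the theorem with the smallest integer $u\le k$ for which a fractional solution meets the budget.

**Corollary 2.6.** *On acyclic graphs with equal capacities, equal demands and two disjoint paths per commodity, a solution of minimum congestion within a given budget can be found in polynomial time.*

## 3. Three paths or two capacities

Satisfiability is NP-complete when every variable occurs at most three times [19]. After eliminating pure literals and renaming, we may assume that each variable occurs once negated and at most twice unnegated. We build an acyclic instance in which all capacities are 2 and every path carries one unit.

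For each variable, create vertices $a_1,a_2,a_3,a_4,p,q,r,t$ and the edges

$$(s,a_j)\ \ (j=1,2,3,4),\qquad (a_j,p)\ \ (j=1,2,3),$$
$$(p,q),\quad(q,r),\quad(a_4,r),\quad(a_1,t),\quad(a_2,t),\quad(r,t).$$

The vertex $t$ is the sink of a commodity with three paths. Each of $q,a_3,a_4$ is the sink of a commodity with one path.

For each clause, create the sink of a further commodity with one path. It has one entering edge per literal. This edge comes from $q$ for the first unnegated occurrence of the variable, from $a_3$ for the second, and from $a_4$ for the negated occurrence.

Any route to $t$ contains the paths $s,a_1,t$ and $s,a_2,t$. By disjointness its third path is either $s,a_4,r,t$ or $s,a_3,p,q,r,t$. Call the variable true in the first case and false in the second. If it is true, $(s,a_4)$ is full, so no clause is served through $a_4$. If it is false, $(s,a_3)$ and $(p,q)$ are full, so no clause is served through $a_3$ or $q$. A solution that respects the capacities therefore gives a satisfying assignment.

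Conversely, given a satisfying assignment, choose the routes to the vertices $t$ accordingly. Serve $a_3$ and $a_4$ directly from $s$, and serve $q$ through $a_1$. Serve each clause through a true literal, using $a_2$ when the path passes through $q$. All loads are at most 2.

Now delete $a_2$, require only two paths to $t$, and give $(s,a_1)$ capacity 3. The same argument applies, with clause paths using $a_1$ in place of $a_2$. In both constructions, a commodity with one path can be padded with a new sink and private edges from $s$. We obtain the following.

**Theorem 3.1.** *On acyclic graphs with $d_i=b_i$, it is NP-complete to decide whether* DSF *has a solution that respects the capacities, even without a budget, in each of these cases:*

(i) *all $b_i=3$ and all capacities are 2;*

(ii) *all $b_i=2$ and all capacities are 2 or 3.*

In particular, unless P = NP, congestion in case (i) cannot be approximated within a factor below $3/2$.

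## 4. The bound for any number of paths

In this section $G$ is any directed graph, the instance is uniform, and $b_i\le b$ for all $i$. Let $x^1,\dots,x^k$ be a fractional solution with loads at most $u$, and put $m=b^2u$.

Give each commodity a new sink, again called $t_i$, entered from the old one by a set $T_i$ of $b_i$ parallel edges. These edges have load $1\le u$. For $S\subseteq\{1,\dots,k\}$, let $r(S)$ be the maximum number of edge-disjoint paths from $s$ to $\{t_i:i\in S\}$. Thus $r(\{i\})=b_i$ and $r(S)\le b|S|$. Define

$$\eta_i(S)=b_i+r(S)-r(S\cup\{i\}).$$

We first show that a small set of commodities can obstruct only a few others. The uncrossing step is the one used for important separators [12].

**Lemma 4.1.** *For every $S$, $\ \sum_{i=1}^k\eta_i(S)\le m|S|$.*

**Proof.** Fix $r(S)$ edge-disjoint simple paths from $s$ to the sinks of $S$, and let $G'$ be obtained from $G$ by reversing their edges. For $X\subseteq V\setminus\{s\}$, let $\varrho(X)$ be the number of edges entering $X$ in $G'$. The function $\varrho$ is submodular. It equals $|\delta^-(X)|$ minus the number of fixed paths that end in $X$.

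No sink of $S$ is reachable from $s$ in $G'$. By the max-flow min-cut theorem,

$$\min\{\varrho(X):t_i\in X\subseteq V\setminus\{s\}\}=r(S\cup\{i\})-r(S)=b_i-\eta_i(S).\tag{4}$$

For a fixed path $s=v_0,v_1,\dots,v_\ell$, put $\kappa_0=\infty$ and

$$\kappa_j=\min\{\varrho(Y):\{v_j,\dots,v_\ell\}\subseteq Y\subseteq V\setminus\{s\}\},\qquad j\ge1.$$

This sequence is nonincreasing. Call the $j$th edge of the path *critical* if $\kappa_j<\kappa_{j-1}$ and $\kappa_j\le b-1$. Each path has at most $b$ critical edges. So the set $F$ of all critical edges has size at most $b^2|S|$.

Suppose that $\eta_i(S)\ge1$, and let $X$ be an inclusionwise maximal minimizer in (4). On every fixed path that ends in $X$, mark the last edge that enters $X$.

We claim that a marked edge $(v_{j-1},v_j)$ is critical. We have $\kappa_j\le\varrho(X)\le b-1$. If $\kappa_{j-1}=\kappa_j$, take a set $Y$ attaining $\kappa_{j-1}$. The set $X\cap Y$ contains $v_j,\dots,v_\ell$, so $\varrho(X\cap Y)\ge\kappa_j=\varrho(Y)$. Submodularity gives $\varrho(X\cup Y)\le\varrho(X)$. Since $v_{j-1}\in Y\setminus X$, this contradicts the maximality of $X$.

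Exactly $\varrho(X)=b_i-\eta_i(S)$ edges of $\delta^-(X)$ are unmarked. The flow $x^i$ sends at least $b_i$ units into $X$, and at most one on each edge. Hence $x^i(F)\ge\eta_i(S)$. Summing over $i$ gives $\sum_i\eta_i(S)\le u|F|\le m|S|$. □

Next we represent $r$ by vectors, as is standard in linear network coding (see, e.g., [5]). Let $\mathbb F$ be a field with $q>2^{k+2}|E|$ elements, where $\log q$ is polynomially bounded. Take a variable $\xi_{ee'}$ whenever $e'$ enters the tail of $e$. Let $M$ be the $E\times E$ matrix with ones on the diagonal, $-\xi_{ee'}$ in position $(e,e')$, and zeros elsewhere. Its determinant $\Delta$ has constant term 1. Let $\varphi_e$ be row $e$ of $M^{-1}$, restricted to the columns $\delta^+(s)$. Then

$$\varphi_e=\sum_{e'}\xi_{ee'}\varphi_{e'}\qquad\text{for } e\notin\delta^+(s).\tag{5}$$

Let $A\subseteq\bigcup_iT_i$ and $A'\subseteq\delta^+(s)$ have the same size. By Jacobi's identity, the minor of $M^{-1}$ with rows $A$ and columns $A'$ is $\pm N(A,A')/\Delta$, where $N(A,A')$ is the minor of $M$ with rows $E\setminus A'$ and columns $E\setminus A$.

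A term of $N(A,A')$ corresponds to a bijection from $E\setminus A'$ to $E\setminus A$ that sends each edge to itself or to an edge entering its tail. Different bijections give different monomials. Following the bijection from $A$ traces $|A|$ edge-disjoint trails backwards to $A'$. Conversely, edge-disjoint paths from $A'$ to $A$ give such a bijection. It follows that the vectors $\varphi_e$ with $e\in\bigcup_{i\in S}T_i$ have rank $r(S)$.

Substitute independent uniform elements of $\mathbb F$ for the variables. By the Schwartz–Zippel lemma, with probability at least $1-2^k|E|/q\ge3/4$ we have $\Delta\ne0$ and all these ranks are preserved. Assume that this happens. Let $L_i$ be the span of $\{\varphi_e:e\in T_i\}$, and let $L_S=\sum_{i\in S}L_i$. Then $\dim L_i=b_i$ and $\dim(L_i\cap L_S)=\eta_i(S)$.

Now give each commodity an independent uniform *tag* $\gamma_i\in\mathbb F^m$. All paths of a commodity carry the same tag, which will force them to be disjoint. The dimension of the tags will bound the loads.

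**Lemma 4.2.** *With probability at least $3/4$, the vectors $\varphi_e\otimes\gamma_i$, for $1\le i\le k$ and $e\in T_i$, are linearly independent.*

**Proof.** A linear dependency amounts to a nonzero tuple $(v_1,\dots,v_k)$ with $v_i\in L_i$ and $\sum_iv_i\otimes\gamma_i=0$. For each nonzero tuple, choose $S$ so that the $v_i$ with $i\in S$ form a basis of the span of $v_1,\dots,v_k$. The $m$ coordinates of the tags are independent, so the tuple is a dependency with probability $q^{-m|S|}$.

Every $v_i$ lies in $L_i\cap L_S$. By Lemma 4.1, at most $q^{m|S|}$ tuples correspond to a given $S$. The expected number of dependencies is therefore at most $2^k$. If there is one dependency, its multiples give $q-1$ of them. By Markov's inequality this has probability at most $2^k/(q-1)\le1/4$. □

Fix values and tags for which these vectors are independent. We extract routes in one of two ways.

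*Case 1. $G$ is acyclic.* We sweep through the graph while keeping a set of vectors independent, much as in [7]. Put a pebble of commodity $i$ on each edge of $T_i$. A pebble of commodity $i$ on edge $e$ has the vector $\varphi_e\otimes\gamma_i$.

Process the edges in reverse topological order of their tails. If the current edge $e$ does not leave $s$, move its pebbles one at a time to edges that enter its tail. By (5), the vector of a pebble is a linear combination of the vectors it would have after the possible moves. So some move keeps all the pebble vectors independent.

When the turn of $e$ comes, every pebble that ever visits $e$ lies on it. The vectors of these pebbles are independent, and hence so are their tags. Thus there are at most $m$ of them, and they belong to different commodities. The pebbles trace routes with loads at most $m$. Independence can be tested, so we repeat the random choices until they succeed.

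*Case 2. $G$ is arbitrary.* Take the matrix whose rows are the vectors $\varphi_e\otimes\gamma_i$, and choose a nonsingular square submatrix that uses all rows. Keep the tags fixed and regard the $\xi_{ee'}$ as variables again. The determinant $\Theta$ of this submatrix is then a nonzero formal power series. We express it in two ways.

First, the submatrix has the form $P(M\otimes I_m)^{-1}P'$ with constant matrices $P$ and $P'$. Therefore

$$\Delta^m\Theta=\pm\det\begin{pmatrix}M\otimes I_m&P'\\P&0\end{pmatrix}.$$

For a fixed edge $e$, the variables $\xi_{e'e}$ occur in only $m$ columns on the right. So every monomial of $\Delta^m\Theta$ has degree at most $m$ in these variables.

Second, expand $\Theta$ by Laplace's rule along the row blocks $T_1,\dots,T_k$. This shows that $\Delta^k\Theta$ is a linear combination of products $\prod_iN(T_i,A'_i)$.

Let $\mu$ be a monomial of lowest total degree in $\Theta$. Since $\Delta$ has constant term 1, $\mu$ occurs in both $\Delta^m\Theta$ and $\Delta^k\Theta$. Hence $\mu=\mu_1\cdots\mu_k$, where $\mu_i$ is a monomial of some $N(T_i,A'_i)$. The trails described by $\mu_i$ contain a route for commodity $i$. If this route uses an original edge $e$, then $\mu_i$ contains a variable $\xi_{e'e}$. So at most $m$ routes use $e$.

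Together the two cases give the following theorem.

**Theorem 4.3.** *Let a uniform* DSF *instance on any directed graph have $b_i\le b$ for all $i$. If it has a fractional solution with loads at most $u$, then it has a solution with loads at most $b^2u$. If the graph is acyclic, such a solution can be found in expected polynomial time.*

For graphs with cycles, the theorem lets us estimate the optimal congestion within $b^2$ by linear programming. It does not give an efficient way to find the routes.

## 5. Unequal demands

Let all capacities be equal and let the no-bottleneck assumption hold. Take a fractional solution of minimum congestion $\alpha\ge1$ within the budget. Rescale so that $\alpha$ times the capacity is 1. Then all fractional loads, and all weights $w_i=d_i/b_i$, are at most 1. Put $J=\lceil\log_2\ln(4|E|)\rceil$.

For $0\le j<J$, consider the commodities with $2^{-j-1}<w_i\le2^{-j}$. Their flows $x^i$ form a fractional solution of a uniform instance with capacity $2^{j+1}$. Theorem 4.3 routes them with weighted load at most $2b^2$. If $G$ is acyclic and $b\le2$, Theorem 2.5 routes them with weighted load at most 2. Their weighted cost then at most doubles, because their weights differ by less than a factor of 2.

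The remaining commodities have $w_i\le2^{-J}$. By flow integrality, each $x^i$ is a convex combination of 0-1 flows of value $b_i$, and each of these contains a route. Choose one independently for every commodity according to this combination, as in [13].

By the Chernoff bound, these commodities put load 6 or more on a given edge with probability at most $2^{-6\cdot2^J}\le1/(4|E|)$. By Markov's inequality, their cost exceeds twice their fractional cost with probability at most $1/2$. So with probability at least $1/4$ none of these events occurs. Adding up the classes proves our last result.

**Corollary 5.1.** *Consider* DSF *with equal capacities, arbitrary demands satisfying the no-bottleneck assumption, and $b_i\le b$ for all $i$.*

(i) *If $G$ is acyclic and $b=2$, a simultaneous $(O(\log\log|E|),2)$-approximation for congestion and cost can be found in expected polynomial time.*

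(ii) *Without a budget, the optimal congestion in any directed graph is $O(b^2\log\log|E|)$ times the fractional optimum. If $G$ is acyclic, a solution within this bound can be found in expected polynomial time.*
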